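# Divergence Rate and Limit Law of the Mixture Likelihood Ratio in Log-Concave Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the component parameters are unrestricted, the likelihood ratio statistic for one mixture component against two diverges under the null hypothesis. Its rate has so far been computed model by model, in dimension one. We determine it for every exponential family generated by a log-concave density, in every dimension. The rate is given by one equation involving the Fisher–Rao volume of Kullback–Leibler balls. It can be as small as $\log\log\log n$ and as large as $\frac{d-1}{2}\log n$, and these are the extreme cases.

Under a growth condition on the balls, we also obtain a Gumbel limit whose centring depends on the model only through this volume and the dimension. The null parameter may be unknown. This gives a likelihood ratio test of exact asymptotic level, with no compactness assumption, penalty or simulation.

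**Keywords:** Non-regular models · Number of components in mixture models · Fisher–Rao volume · Log-concave measures · Extreme values

## 1 Fisher–Rao Volume and Tests for the Number of Components

Let $P$ have a log-concave Lebesgue density $f$ on $\mathbb R^d$. It generates the exponential family
$$P_\theta=L_\theta P,\qquad L_\theta(x)=e^{\theta\cdot x-\psi(\theta)},\qquad \psi(\theta)=\log\int e^{\theta\cdot x}dP,\qquad \theta\in\Theta=\{\psi<\infty\}.$$
For an i.i.d. sample from $P$, consider the log-likelihood ratio
$$\Lambda_n=\sup_{\alpha\in[0,1],\ \theta\in\Theta}\ \sum_{i=1}^n\log\big(1-\alpha+\alpha L_\theta(X_i)\big).$$
Put $K(\theta)=\mathrm{KL}(P_\theta\|P)$. The Fisher–Rao volume of the Kullback–Leibler ball of radius $s$ is
$$V(s)=\int_{K(\theta)\le s}\sqrt{\det\nabla^2\psi(\theta)}\,d\theta .$$

For $P=\mathcal N(0,1)$, [13] discovered that $\Lambda_n\to\infty$. [4] found the limit law of the maximal score statistic, and [19] proved that $2\Lambda_n-\log\log n+\log(2\pi^2)$ has a Gumbel limit. [18] treated gamma mixtures, and [24] studied the maximal score statistic in one-parameter exponential families. Power is considered in [1, 12], and [23] gives a recent account. The general theories [6, 7, 25] require a bounded parameter set or a tight score process. So does the calibration of [21], which rests on Hotelling's tube formula [14].

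Our starting point is [3]. Its authors motivate their aggregated divergence test partly by the difficulty of finding what replaces $\log\log n$ in another model, and in a general one. We solve this problem for all log-concave exponential families. The term is the solution $t_n$ of
$$t_n=\log V(\log n+t_n)$$
(Theorem 1). Under a growth condition on the balls (Theorem 2),
$$\Lambda_n-\log V(\log n)-\tfrac{d-1}2\log\log V(\log n)+\tfrac{d+1}2\log(4\pi)$$
converges to the standard Gumbel law. Theorem 3 extends both results to an unknown null parameter. To our knowledge, no published result gives the rate for a general class of multivariate models.

The main step is a covering bound. A mixture is encoded by an affine function $A$, and its Hellinger geometry is described by the measure $\min(e^A,e^{2A})P$. This measure is log-concave, and it can be compared with a single member of the family. The comparison applies even to alternatives with infinite Fisher information and to those supported by one observation.

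## 2 Notation and Hypotheses

The problem is affinely invariant, so we take $P$ isotropic, that is, centred with identity covariance. In this section $c,C>0$ depend only on $d$. In later sections they may also depend on $P$. We write $a\asymp b$ for $ca\le b\le Ca$, and "w.h.p." for "with probability tending to one". The empirical measure is $P_n$, and $\mathbb G_n=\sqrt n(P_n-P)$.

Let $f_\theta$, $\mu_\theta$, $\Sigma_\theta$ be the density, mean and covariance of $P_\theta$. Set
$$|h|_\theta^2=h^T\Sigma_\theta h,\qquad \sigma(\theta)=|\theta|_\theta,\qquad j(\theta)=\sqrt{\det\Sigma_\theta},\qquad J(d\theta)=j(\theta)d\theta .$$
The dual norm is $|\cdot|_\theta^*$. Under $P_\theta$, the variable $\log L_\theta$ has mean $K(\theta)$ and standard deviation $\sigma(\theta)$.

Every isotropic log-concave density $g$ satisfies (see [16, 20])
$$c\,\mathbf 1_{|x|\le c}\le g(x)\le Ce^{-c|x|}.\tag{1}$$
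Hence, under any log-concave law, affine functions have exponential tails and satisfy $\|h\|_p\le Cp\|h\|_1$. Also, half-spaces containing the mean have mass at least $c$.

Each $P_\theta$ is log-concave, so $\Theta$ is open and $\theta\mapsto\mu_\theta$ is a diffeomorphism onto the interior of the support. The convex conjugate $I=\sup_\theta\log L_\theta$ of $\psi$ has value $K(\theta)$, gradient $\theta$ and Hessian $\Sigma_\theta^{-1}$ at $\mu_\theta$.

As in [5], $\psi$ is self-concordant. Precisely, (1) shows that for $|h|_\theta\le c$ we have $\theta+h\in\Theta$ and, as quadratic forms,
$$\Sigma_{\theta+h}=(1+O(|h|_\theta))\Sigma_\theta .\tag{2}$$
Let $B(\theta,\delta)=\{\theta+h:|h|_\theta\le\delta\}$ and fix a small $\delta_0$. For $\delta\le\delta_0$ we have $J(B(\theta,\delta))\asymp\delta^d$. Since $\nabla K=\Sigma_\theta\theta$, every $\theta'\in B(\theta,\delta)$ satisfies
$$|K(\theta')-K(\theta)|\le C\delta(1+\sigma(\theta)),\quad 1+\sigma(\theta')\asymp1+\sigma(\theta),\quad \|\log L_{\theta'}-\log L_\theta\|_{L^2(P_\theta)}\le C\delta.\tag{3}$$

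For $U\subset\Theta$ put $U^+=\bigcup_{\theta\in U}B(\theta,\delta_0)$. A *$\delta$-net* of $U$ is the set of centres of a maximal disjoint family of balls $B(\theta,\delta/3)$ with $\theta\in U$. The balls of radius $\delta$ with these centres cover $U$.

The affinity $\rho(\theta,\theta')=\int\sqrt{f_\theta f_{\theta'}}$ satisfies $-\log\rho=\frac12\psi(\theta)+\frac12\psi(\theta')-\psi(\frac{\theta+\theta'}2)$. So it decreases along rays issued from $\theta$, and
$$-\log\rho(\theta,\theta+h)=\tfrac18|h|_\theta^2\,(1+O(|h|_\theta)).\tag{4}$$

Each $P_\theta$ generates the same family as $P$. The next two lemmas therefore hold with any $P_\theta$, once standardised, as the base measure.

**Lemma 1.**

(a) *We have $|\mu_\theta|+\|\Sigma_\theta\|^{1/2}+\sigma(\theta)\le C(1+K(\theta))$ and $j(\theta)(1+|\theta|)\le C(1+K(\theta))^d$. The set $\{K\le s\}$ is compact and lies in $\{|\theta|\le Ce^{2s}\}$.*

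(b) *We have $J\{\theta':\rho(\theta,\theta')\ge\varepsilon\}\le C\varepsilon^{-C}$. If $\theta''\in B(\theta',\delta_0)$, then $\rho(\theta,\theta'')\ge c\rho(\theta,\theta')^2$.*

(c) *A $\delta$-net of $U\subset\{K\le s\}$ has at most $C\delta^{-d}J(U^+\cap\{K\le s+1\})$ points. For large $s$, $V(s)\ge c\log s$.*

*Proof.* (a) The dual representation of the Kullback–Leibler divergence gives $cP_\theta|X|\le K+\log Pe^{c|X|}$. Also $P_\theta|\log L_\theta|\le K+2$. Equivalence of moments gives the first bound. The second follows from Hadamard's inequality, in the form
$$j\le\|\Sigma_\theta\|^{(d-1)/2}\min(\|\Sigma_\theta\|^{1/2},\sigma/|\theta|).$$
By (1),
$$e^{K(\theta)}f(\mu_\theta)=f_\theta(\mu_\theta)\asymp1/j(\theta).\tag{5}$$
Thus $1/j\le Ce^K$, which bounds $|\theta|$. On $\{K\le s\}$ the function $\psi=\theta\cdot\mu_\theta-K$ is then bounded, and its lower semicontinuity gives compactness.

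(b) We may take $\theta=0$. First, $\rho\le\sup\sqrt{f_{\theta'}}\int\sqrt f\le Cj(\theta')^{-1/2}$. Next, under $P$ the density of $\log L_{\theta'}$ is at most $C/|\theta'|$. Splitting at level $y$ gives $\rho\le Ce^{y/2}/|\theta'|+e^{-y/2}$, so $\rho\le C|\theta'|^{-1/2}$. These two estimates bound the volume. The last claim is Hölder's inequality,
$$\rho(\theta,\theta')\le\rho(\theta,\theta'')^{1/2}\Big(\int f_{\theta'}^2/f_{\theta''}\Big)^{1/4},$$
together with (2).

(c) Suppose $|h|_\theta\le\delta/3$ and $\theta^T\Sigma_\theta h\le-\frac12\sigma|h|_\theta$. Then (2) gives
$$K(\theta+h)-K(\theta)\le\theta^T\Sigma_\theta h+C(1+\sigma)|h|_\theta^2\le1.$$
So a fixed fraction of each of the disjoint balls lies in $\{K\le s+1\}$. Finally, $K$ takes every value in $[0,s]$, while $1+K$ varies by a bounded factor on each ball. A $\delta_0$-net of $\{K\le s\}$ therefore has at least $c\log s$ points. ∎

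The next lemma compares the Jeffreys and Shtarkov integrals, whose finiteness is studied in [11]. Related integrability and doubling properties of log-concave measures appear in [10] and [9].

**Lemma 2.** *The variable $I(X)$ has a density $e^{-s}v(s)$, and $dV\asymp v\,ds$. There is $s_0=s_0(d)$ such that, for $s\ge s_0$ and $h\ge0$,*
$$c(1+h)^{-d}v(s)\le v(s+h)\le e^{(1-c)h}v(s).\tag{6}$$

*Proof.* In the variable $x=\mu_\theta$, (5) gives $dJ=dx/j\asymp e^{I(x)}f(x)dx$. This is the comparison of $dV$ with $v$.

Fix a unit vector $u$. Primes denote derivatives in $r$ along $x=ru=\mu_\theta$, so that $I'=\theta\cdot u$ and $I''=(|u|^*_\theta)^2$. Along the ray, $I$ increases from $0$ to $\infty$. The density of $I(X)$ is the integral over $u$ of
$$g_u(s)=r^{d-1}f(ru)/I',\qquad\text{where } I(ru)=s.$$
It suffices to prove (6) for $e^sg_u(s)$.

Put $\phi(r)=\log f(ru)$. Concavity and (1) give $\phi'\le C/r$. Applied to $f_\theta$ at its mean, they give $\phi'+I'\le C\sqrt{I''}$. Convexity gives $rI'\ge s$. Almost everywhere,
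$$\frac d{ds}\log g_u=\frac{d-1}{rI'}+\frac{\phi'}{I'}-\frac{I''}{I'^2}.$$
Either $\phi'/I'\le-\frac12$, or $I''/I'^2\ge c$ and $\phi'/I'\le C/s$. In both cases the derivative is at most $-c$ for $s\ge s_0$. This is the upper bound.

For the lower bound, (5) gives $e^sg_u(s)\asymp r^{d-1}/(j(\theta)\,\theta\cdot u)$. Let $\theta_1$ correspond to level $s+h$ on the same ray. Then $\mathrm{KL}(P_{\theta_1}\|P_\theta)\le h$ and $\mathrm{KL}(P\|P_\theta)=\theta\cdot x-s$. Lemma 1(a) with base $P_\theta$ yields
$$j(\theta_1)(1+|\theta_1-\theta|_\theta)\le C(1+h)^dj(\theta),\qquad |x|_\theta^*\le C\,\theta\cdot x .$$
The second inequality gives $\theta_1\cdot u\le C(1+|\theta_1-\theta|_\theta)\,\theta\cdot u$. Hence $j(\theta_1)\,\theta_1\cdot u\le C(1+h)^dj(\theta)\,\theta\cdot u$. Since $r$ increases with $s$, the bound follows. ∎

In particular, for $s\ge s_0+1$,
$$v(s)\le CV(s),\qquad V(s+h)\le Ce^{(1-c)h}V(s),\qquad P(I>s)\asymp e^{-s}v(s)\le Ce^{-cs}.\tag{7}$$

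**Definition 1.** Let $t_n$ be the largest solution of $e^t=V(\log n+t)$, and put $s_n=\log n+t_n+\log t_n$.

By (7) and Lemma 1(c), $t_n$ exists for large $n$, and
$$\log\log\log n-C\le t_n\le C\log n.\tag{8}$$
By (6) and (7), $nP(I>s_n-1)\le Ct_n^{-c}$. Thus
$$\max_iI(X_i)\le s_n-1\ \text{ w.h.p.},\qquad V(s_n+1)\le Ct_ne^{t_n}.\tag{9}$$

## 3 Rate of Divergence of the Likelihood Ratio

**Theorem 1.** *For every log-concave $P$, w.h.p.,*
$$t_n-C\log t_n\le\Lambda_n\le t_n+C\log t_n+\log\log\log n .$$
*Moreover, w.h.p.,*
$$\Big|\log\Big(\frac1n\sum_{i=1}^n\sup_\theta L_\theta(X_i)\Big)-t_n\Big|\le C\log t_n .$$

By (8), $\Lambda_n$ always has exact order $t_n$. The ratio $\Lambda_n/t_n$ tends to one whenever $t_n/\log\log\log n\to\infty$. The second statement says that the rate can be read from the data, by averaging one-observation likelihood ratios.

### 3.1 Lower Bound

For an affine function $A$ with slope $\theta\in\Theta$, the function $q_A=(1+e^A)/(1+Pe^A)$ equals $1-\alpha+\alpha L_\theta$, where $\alpha/(1-\alpha)=Pe^A$. Put
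$$\ell(A)=\sum_i\log(1+e^{A(X_i)})-n\log(1+Pe^A),\qquad \omega_A=\min(e^A,e^{2A}),\qquad m(A)=nP\omega_A .$$
In this subsection $t=t_n$ and $b=t^6$. We set $V=0$ on the negative half-line.

*Case 1: $V(\log n-b)\le e^t/2$.* The integral of $v$ over $[\max(s_0,\log n-b),\log n+t]$ is at least $ce^t$. The lower bound in (6) gives $v(\log n+t)\ge ce^tt^{-6(d+1)}$. The upper bound then gives
$$nP(I>\log n+t-y)\ge ce^{cy}t^{-6(d+1)},\qquad 0\le y\le t.$$
So w.h.p. some $I(X_i)$ exceeds $\log n+t-C\log t$. Taking $\alpha=1/n$ and $\mu_\theta=X_i$ gives $\Lambda_n\ge I(X_i)-\log n-1$, as required.

*Case 2: $V(\log n-b)>e^t/2$.* Let $E_\eta=\{I-\log L_\eta\le R\}$ with $R=C\log t$. The function $I-\log L_\eta$ is the conjugate associated with the base $P_\eta$. By (7), we can arrange that $P_\eta(E_\eta^c)\le t^{-4}$.

Since $\sqrt{L_\eta L_{\eta'}}\le\rho(\eta,\eta')e^I$, the sets $E_\eta$ and $E_{\eta'}$ are disjoint when $\rho(\eta,\eta')<e^{-R}$. By Lemma 1(b), a greedy selection gives $N=\lceil e^tt^{-C_1}\rceil$ points of $\{K\le\log n-b\}$ with disjoint $E_\eta$. We may require $P(E_\eta)\le t^{-2}$, because at most $t^2$ disjoint sets fail this.

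Put $\tau=t-(C_1+2)\log t$. For each selected $\eta$, define
$$D=E_\eta\cap\{L_\eta\le ne^{-6t}\},\qquad e^A=\gamma\sqrt{L_\eta/n},\qquad \gamma^2=2\tau/P_\eta(D).$$
We have $P_\eta(D)\ge c$, so $1\le\gamma^2\le Ct$.

Under $P_\eta$, the density of $Y=\log L_\eta$ above $\log n-6t$ is at most $C\sigma^{-1}e^{-cb/\sigma}\le C/b$. As $A\ge(Y-\log n)/2$,
$$nP[\omega_A;D^c]=\gamma^2P_\eta[e^{-A_+};D^c]\le Ct\,(t^{-4}+t/b)\le Ct^{-3}.\tag{10}$$
Now $\ell(A)\ge S+S'$, where
$$S=\sum_i\log(1+e^A\mathbf 1_D)(X_i)-nP[e^A;D]$$
and $S'$ is defined in the same way with $D^c$.

For $y\ge0$, both $y-\log(1+y)$ and $\log^2(1+y)$ are at most $\min(y,y^2)$. A sum of independent nonnegative variables $z_i$ falls $x$ below its mean with probability at most $\exp(-x^2/(2\sum\mathbb Ez_i^2))$. So (10) gives $\mathbb P(S'<-1)\le e^{-ct^3}$. Hence w.h.p. $S'\ge-1$ for all $N$ points.

The logarithmic terms of $S$ lie in $[0,\gamma e^{-3t}]$. Its mean is at least $-\tau$. Its variance is at least $2\tau(1-Ct^{-2})$, because $P(D)\le t^{-2}$. The Berry–Esseen error is $O(e^{-3t})$, so $\mathbb P(S>\tau)\ge ce^{-\tau}/\sqrt t$.

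A nonnegative random vector with at most one nonzero coordinate is negatively associated, and so is a sum of independent such vectors [15]. This applies to the $N$ variables $S$, since their sets $D$ are disjoint. Therefore
$$\mathbb P(\text{all }S\le\tau)\le\prod\mathbb P(S\le\tau)\le\exp(-cNe^{-\tau}/\sqrt t)\to0.$$
This proves the lower bound.

The second statement of the theorem concerns $P_ne^I$. Its upper bound follows from (9), Markov's inequality and $P[e^I;I\le s_n]\asymp V(s_n)$. In Case 1, one observation gives the lower bound. In Case 2, $P_n[e^I;I\le\log n]$ has mean at least $ce^t$ and variance at most its mean, so Chebyshev's inequality applies.

### 3.2 Reduction of the Parameter Set

Let $w=e^A/(1+e^A)$, and define
$$\chi(A)=\sum_i\big[\log(1+e^A)-w\big](X_i),\qquad \mathcal A=\{A:\ |\theta|\ge\varepsilon_0,\ K(\theta)\le s_n,\ Pe^A\le1,\ m(A)\ge1\}.$$
Here $\theta$ is the slope of $A$, and $\varepsilon_0$ is a small constant.

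**Lemma 3.**

(a) *The log-likelihood ratio is $O_{\mathbb P}(1)$ uniformly over mixtures whose parameters lie in $\{|\theta|\le3\varepsilon_0\}$.*

(b) *Suppose $m(A)<1$, and let $\bar A$ be obtained by raising the intercept until $m(\bar A)=1$. Then $\ell(A)\le\max\{\ell(\bar A),\chi(\bar A)\}$.*

(c) *W.h.p., $\Lambda_n\le\max\{O_{\mathbb P}(1),\ \sup_{\mathcal A}\ell,\ \sup_{\mathcal A\cap\{m=1\}}\chi\}$.*

*Proof.* (a) We follow the argument of [7]. For $q=\int L_\theta\,dG$ with $G\ne\delta_{\{0\}}$, write $q-1=D\xi$ with $D=|\int\theta\,dG|+\int|\theta|^2dG$. Then $\xi$ lies in the convex hull of the functions $u\cdot x$, with $|u|=1$, and $(L_\theta-1-\theta\cdot x)/|\theta|^2$.

The latter functions are Lipschitz in the polar coordinates of $\theta$, with square-integrable Lipschitz constant $\Xi=C(1+|x|)^3e^{3\varepsilon_0|x|}$. Hence $\sup|\mathbb G_n\xi|=O_{\mathbb P}(1)$.

Moreover, $\xi$ is within $C\varepsilon_0\Xi$ of
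$$D^{-1}\int\big[\theta\cdot x+\tfrac12((\theta\cdot x)^2-|\theta|^2)\big]dG.$$
These polynomials lie in a fixed compact set of nonzero centred quadratics. For small $\varepsilon_0$, w.h.p. $P_n\xi_-\ge c$ uniformly. Now $\log(1+y)\le y-y_-^2/2$ gives
$$\sum_i\log q(X_i)\le\sqrt nD\,\mathbb G_n\xi-cnD^2\le C(\mathbb G_n\xi)^2.$$

(b) Maximise over the weights between $0$ and that of $\bar A$. At weight $0$ the value is $0\le\chi(\bar A)$. At an interior maximum, $\sum w(X_i)=n\alpha\le n\log(1+Pe^A)$, so $\ell\le\chi$ there. Finally, $\chi$ increases with the intercept.

(c) An EM step does not decrease the likelihood. It produces $\alpha=P_nw$ and $\mu_\theta=P_n[wX]/P_nw$, for some weights $0\le w\le1$. By convexity of $I$, we may thus assume that $K(\theta)\le\max_iI(X_i)$ and $\alpha K(\theta)\le P_nI$. W.h.p. these bounds are at most $s_n-1$ and $C$.

The remaining points with $\alpha\ge\frac12$ and $|\theta|\ge\varepsilon_0$ lie in a fixed compact set. There the log-likelihood ratio is w.h.p. negative, by the uniform law of large numbers. Conclude with (a) and (b), noting that $Pe^{\bar A}\le2n^{-1/2}$ because $e^A\le\omega_A+\sqrt{\omega_A}$. ∎

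### 3.3 Upper Bound

The probability $Q_A=\omega_AP/P\omega_A$ is log-concave. For affine $h$ let $\|h\|_A^2=Q_Ah^2$. Put $\mathcal B(A)=\{A+h:\|h\|_A\le\delta_1\}$, with $\delta_1$ small.

We have $e^{-2|h|}\le\omega_{A+h}/\omega_A\le e^{2|h|}$. Exponential tails and the Cauchy–Schwarz inequality then give
$$m(A')\asymp m(A),\qquad \|\cdot\|_{A'}\asymp\|\cdot\|_A\qquad\text{for }A'\in\mathcal B(A).\tag{11}$$
For the lower bound on norms, use $Q_Ag^2\le C(Q_A|g|)^2\le C\,Q_A[g^2e^{-2|h|}]\,Q_Ae^{2|h|}$. In particular, all slopes in $\mathcal B(A)$ lie in $\Theta$.

**Lemma 4.** *Let $A\in\mathcal A$, $m=m(A)$ and $p\ge2d+2$. With probability at least $1-e^{-p}$, both $F=\ell$ and $F=\chi$ satisfy*
$$|F(A_1)-F(A_2)|\le C(m+p)\|A_1-A_2\|_A^{1/2}\quad\text{on }\mathcal B(A).$$
*Moreover, $\mathbb Ee^{\ell(A)}=1$, $\ \mathbb Ee^{\ell(A)/2}\le e^{-cm}$ and $\mathbb Ee^{\chi(A)}\le e^m$.*

*Proof.* Let $\|h\|_A=1$. The derivatives in direction $h$ are
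$$\partial_h\ell=\sum_i(wh)(X_i)-n\frac{P[e^Ah]}{1+Pe^A},\qquad \partial_h\chi=\sum_i(w^2h)(X_i).$$
We have $w^2\le\omega_A$, $\ |w-e^A|\le\omega_A$, and $Pe^A+P[e^A|h|]\le C\sqrt{m/n}$. So both derivatives have mean $O(m)$.

Also $nP|wh|^k\le m(Ck)^k$ for $k\ge2$. Bernstein's inequality gives $\|\partial_hF\|_p\le C(m+p)$, and by (11) this holds throughout $\mathcal B(A)$. Morrey's inequality bounds the Hölder constant of order $\frac12$ by the $L^{2d+2}$ norm of the gradient on this $(d+1)$-dimensional ball. Minkowski's and Markov's inequalities give the first claim.

Let $H^2=P(\sqrt{q_A}-1)^2$. On $\{L_\theta\ge2\}$ we have $q_A-1\ge e^A/4$. Elsewhere $\omega_A\le16\alpha^2$. Since
$$H\ge\tfrac12P|q_A-1|\ge\alpha(1-\rho(0,\theta))\ge c\alpha,$$
we get $nH^2\ge cm$. Now use $\mathbb Ee^{\ell/2}=(1-H^2/2)^n$. The bound on $\chi$ follows from $(1+e^A)e^{-w}\le1+\omega_A$. ∎

We next attach a member of the family to each mixture. For $A\in\mathcal A$ with slope $\theta$, let $r$ minimise $Pe^{rA}$ over $[1,2]$, and put $\eta=\eta(A)=r\theta$. Then
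$$rA=\log L_\eta+\log Pe^{rA},\qquad \omega_A=e^{rA-\kappa(A)},\qquad\text{where }\kappa(y)=(r-1)y_++(2-r)y_- .$$
The mean $P_\eta A$ is nonnegative if $r=1$, zero if $1<r<2$, and nonpositive if $r=2$. In all three cases $\kappa(P_\eta A)=0$. Since $\kappa$ is 1-Lipschitz, (1) gives $P_\eta e^{-\kappa(A)}\ge c/(1+\sigma(\eta))$. From $m/n=Pe^{rA}\,P_\eta e^{-\kappa(A)}$ we obtain
$$K(\eta)\le\log\frac nm\ \text{ if }r>1,\qquad K(\eta)\ge\log\frac nm-\log(1+\sigma(\eta))-C\ \text{ if }r<2.\tag{12}$$
In particular, $K(\eta)\le s_n$ always. If $r=2$, then $\kappa(A)$ vanishes on a half-space containing $\mu_\eta$, so
$$e^A=\gamma\sqrt{L_\eta/n}\quad\text{with }\gamma^2\asymp m.\tag{13}$$

Write $\lambda=\log\log n$ and $\nu(U)=J(U^+\cap\{K\le s_n+1\})$.

**Lemma 5.** *Let $U\subset\{K\le s_n\}$. Suppose that $\eta(A)\in U$ and $M\le m(A)<2M$ on a set $\mathcal D\subset\mathcal A$. Then $\mathcal D$ is covered by at most $C\lambda\nu(U)$ balls $\mathcal B(A)$ with $A\in\mathcal D$, even after their radii are halved.*

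*Proof.* The measure $Q_A$ is a mixture of the laws $P_\eta(\cdot\,|\,S_z)$, where $S_z=\{\kappa(A)\le z\}$ and $z>0$. The weights are proportional to $e^{-z}P_\eta(S_z)\,dz$. Each $S_z$ is a slab or a half-space containing $\mu_\eta$.

In standardised coordinates, let $a\le\infty$ be the width of such a slab. By (1), its mass is of order $\min(a,1)$, and the integral of $|x|^2$ over it is at most $C\min(a,1)$. Hence
$$\|h\|_A\le C\|h\|_{L^2(P_\eta)}.\tag{14}$$

Suppose $1<r<2$ and put $\Delta=\min(r-1,2-r)$. The width of $S_z$ is proportional to $z$, and $|A|\le z/\Delta$ on $S_z$. Together with (14) and $\sigma(\eta)\le C\log n$, this gives
$$\|A\|_A\le C\min(1/\Delta,\log n).\tag{15}$$

Fix a small $\delta$. Take a $\delta$-net $(\eta_i)$ of $U$. Take also a grid $(r_k)$ of $[1,2]$ which contains both endpoints and approximates each $r$ within $\delta\max(\Delta,1/\log n)$. A geometric grid with $C_\delta\lambda$ points suffices.

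For $A\in\mathcal D$, choose $\eta_i$ near $\eta$ and $r_k$ near $r$, with $r_k=r$ at the endpoints. Set
$$A'=(rA+\log L_{\eta_i}-\log L_\eta)/r_k .$$
Its slope is $\eta_i/r_k$. By (3), (14) and (15), $\|A'-A\|_A\le C\delta$. Thus $m(A')\asymp M$.

Adding $y>0$ to an intercept multiplies $m$ by at least $e^y$. So, given $i$ and $k$, the intercept of $A'$ lies in an interval of bounded length. Round it to a multiple of $\delta$. By Lemma 1(c), this splits $\mathcal D$ into at most $C_\delta\lambda\nu(U)$ classes. By (11), each class lies within $C\delta\le\delta_1/2$ of any of its members. ∎

**Proposition 1.** *Let $U\subset\{K\le s_n\}$ and $t\ge2d+2$. Outside an event of probability at most*
$$Ct^Ce^{-t}\lambda\,\nu(U),$$
*every $A\in\mathcal A$ with $\eta(A)\in U$ satisfies $\ell(A)\le t$, and also $\chi(A)\le t$ if $m(A)=1$. Furthermore,*
$$\mathbb P\Big(\sup_{\mathcal A\cap\{m\ge M_0\}}\ell>2d+2\Big)\le Ce^{-cM_0}\lambda V(s_n+1).$$

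*Proof.* Split the set into the shells $M\le m<2M$, with $M=1,2,4,\dots$, and apply Lemma 5. Inside each ball, choose at most $C(M+t)^C$ points of the shell which approximate it within $c(M+t)^{-2}$.

By Lemma 4 with $p=M+t$, the discretisation error is at most $1$, except with probability $e^{-M-t}$. At each chosen point, $\mathbb P(\ell>t-1)\le C\min(e^{-t},e^{-cM})$. Summing $C\lambda\nu(U)(M+t)^C\min(e^{-t},e^{-cM})$ over $M$ proves both statements about $\ell$. The argument for $\chi$ on $\{m=1\}$ is the same. ∎

Take $U=\{K\le s_n\}$ and $t=t_n+C\log t_n+\log\lambda$. By (8) and (9), the exceptional probability tends to zero. Lemma 3(c) completes the proof of Theorem 1. ∎

## 4 Asymptotic Distribution of the Likelihood Ratio

Define
$$W(s)=\sup_{0\le y\le s}\int_{y\le K\le y+1}(1+\sigma)\,dJ .$$
The Fisher–Rao norm of $\nabla K$ is $\sigma$. So the integral is the volume of a Kullback–Leibler shell plus the mean area of the spheres in it. We assume that the balls grow polynomially and have small boundary:

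**(R)** There are $a,\varepsilon>0$ such that $V(s)\le s^a$ and $W(s)\le s^{-\varepsilon}V(s)$ for all large $s$.

Put $V_n=V(\log n)$ and
$$\beta(V)=\log V+\tfrac{d-1}2\log\log V-\tfrac{d+1}2\log(4\pi).$$

**Theorem 2.** *Under (R), for every $x\in\mathbb R$,*
$$\mathbb P\big(\Lambda_n\le\beta(V_n)+x\big)\longrightarrow\exp(-e^{-x}).$$

Equivalently, $2\Lambda_n$ behaves like the largest of $V_n/(2^d|S^d|)$ independent $\chi^2_{d+1}$ variables. Here $|S^d|$ is the area of the unit sphere of $\mathbb R^{d+1}$.

*Proof.* Since $W$ is positive and nondecreasing, (R) gives $V(s)\ge cs^\varepsilon$. Hence $\log V_n\asymp t_n\asymp\lambda$. Also $V(s+1)\le(1+s^{-\varepsilon})V(s)$, so $V(s_n+1)\sim V_n$.

**Step 1: removal of the boundary.** Let
$$T=\{\eta:\ K(\eta)+\lambda^3(1+\sigma(\eta))\le\log n,\ \ \rho(0,\eta)\le\lambda^{-4}\},\qquad U=\{K\le s_n\}\setminus T.$$
By (3) and Lemma 1(b), each point of $U^+\cap\{K\le s_n+1\}$ satisfies $\rho(0,\cdot)\ge c\lambda^{-8}$ or $1+|K-\log n|\le C\lambda^3(1+\sigma)$. Therefore
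$$\nu(U)\le\lambda^C+C\lambda^3\int_{K\le s_n+1}\frac{1+\sigma}{1+|K-\log n|}\,dJ\le\lambda^CW(s_n+1)\le V_n(\log n)^{-\varepsilon/2}.$$
In particular, $J(T)\sim V_n$. By (3), $T^+\subset\{K\le\log n\}$, so $J(T^+)\le V_n$.

By Proposition 1, w.h.p. the $A\in\mathcal A$ with $\eta(A)\in U$ or $m(A)>\lambda^2$ contribute at most $\beta(V_n)-\sqrt\lambda$ in Lemma 3(c). For the other $A$, (12) forces $r=2$. They therefore have the form (13), with $\eta\in T$ and $\gamma\le C\lambda$.

Let $\mathcal N$ be a $\lambda^{-6}$-net of $T$, so that $|\mathcal N|\le C\lambda^{6d}V_n$. Move $\eta$ to a nearby point of $\mathcal N$, keeping $\gamma$ fixed. By (3) and (14), this moves $A$ by at most $C\lambda^{-6}$. Apply Lemma 4 with $p=\lambda^2$ to the at most $(\log n)^C$ covering balls. W.h.p. the move changes $\ell$ and $\chi$ by $O(1/\lambda)$, uniformly.

**Step 2: Gaussian approximation.** For $\eta\in\mathcal N$, put $\xi=\sqrt{L_\eta}$ and $\bar\xi=\xi\mathbf 1\{L_\eta\le ne^{-\lambda^2}\}$. Then $P\xi^2=1$ and $P\xi\le\lambda^{-4}$. By the definition of $T$, $P_\eta(\xi\ne\bar\xi)\le Ce^{-c\lambda^3}$. It follows that
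$$nP(\xi\ne\bar\xi)+\sqrt nP(\xi-\bar\xi)\le Ce^{-c\lambda^3},\qquad \operatorname{Var}(P_n\bar\xi^2)\le e^{-\lambda^2}.$$
Since $|\mathcal N|\le e^{C\lambda}$, w.h.p. no observation is truncated and $|P_n\bar\xi^2-1|\le e^{-\lambda^2/4}$, for all $\eta\in\mathcal N$. Taylor's formula gives, uniformly in $\eta\in\mathcal N$ and $0<\gamma\le C\lambda$,
$$\ell(A)=\gamma\,\mathbb G_n\bar\xi-\gamma^2/2+o(1),\qquad \chi(A)\le\gamma^2.\tag{16}$$

We use Yurinskii's coupling [22, Chap. 10]. A sum of independent centred vectors $Y_i\in\mathbb R^k$ can be coupled with a centred Gaussian vector of the same covariance, so that their distance exceeds $3\delta$ with probability at most
$$CB(1+|\log B|/k),\qquad B=k\delta^{-3}\sum_i\mathbb E|Y_i|^3.$$
For $(\mathbb G_n\bar\xi)_{\eta\in\mathcal N}$ and $\delta=\lambda^{-4}$, we have $B\le e^{C\lambda-\lambda^2/2}\to0$.

The Gaussian vector can be written $\mathbb W(\bar\xi)-P\bar\xi\,\mathbb W(1)$, with $\mathbb W$ isonormal on $L^2(P)$. Hence
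$$\max_{\mathcal N}|\mathbb G_n\bar\xi-Z_\eta|=O_{\mathbb P}(\lambda^{-4}),\qquad Z_\eta=\mathbb W(\sqrt{L_\eta}),\qquad \mathbb EZ_\eta Z_{\eta'}=\rho(\eta,\eta').$$

Let $Z_*=\max_{\mathcal N}Z$ and $u^2=2(\beta(V_n)+x)$. It remains to show, for every $x$, that
$$\mathbb P(Z_*\le u)\to\exp(-e^{-x}).\tag{17}$$
Indeed, maximising (16) at $\gamma=Z_*$ then gives $\Lambda_n=Z_*^2/2+o_{\mathbb P}(1)$.

**Step 3: small blocks.** Put
$$\delta=u^{-1/2},\qquad \delta'=u^{-3/4},\qquad p_u=\frac{\mathbb P(\chi^2_{d+1}>u^2)}{2^d|S^d|}\sim(4\pi)^{-\frac{d+1}2}(u^2/2)^{\frac{d-1}2}e^{-u^2/2}.$$
Then $p_uV_n\to e^{-x}$. For nonempty $D\subset\mathcal N\cap B(\theta,2\delta)$, let $D^y$ be its $y$-neighbourhood in $|\cdot|_\theta$. We claim that, uniformly,
$$(1-o(1))\,p_uJ(D^{2\lambda^{-6}})\le\mathbb P(\max_DZ>u)\le(1+o(1))\,p_uJ(D^{\delta'}).\tag{18}$$

By (2) and (4), $\mathbb E(Z_\eta-Z_{\eta'})^2=\frac14|\eta-\eta'|_\theta^2(1+O(\delta))$ on $D$. Define
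$$e_\pm(\eta)=\big(y,\sqrt{1-|y|^2}\big)\in S^d,\qquad y=\tfrac12(1\pm C\delta)\Sigma_\theta^{1/2}(\eta-\theta).$$
These maps send $J$-volume to spherical area with factor $2^{-d}(1+O(\delta))$. Let $\Gamma$ be standard normal in $\mathbb R^{d+1}$. By Slepian's inequality, the probability in (18) lies between those for the two fields $e_\pm\cdot\Gamma$.

For these fields we use Hotelling's argument [14]. An exceedance occurs if $\Gamma/|\Gamma|\in e_\pm(D^{2\lambda^{-6}})$ and $|\Gamma|>u(1+C\lambda^{-12})$. Conversely, an exceedance requires one of the following:

- $\Gamma/|\Gamma|\in e_\pm(D^{\delta'})$ and $|\Gamma|>u$;
- $|\Gamma|>u(1+c\delta'^2)$, which has probability at most $Cp_ue^{-c\sqrt u}=o(p_u\delta'^d)$.

The direction and the norm of $\Gamma$ are independent, and $J(D^{\delta'})\ge c\delta'^d$. This proves (18).

**Step 4: asymptotic independence.** Let $(\theta_i)$ be a $\delta$-net of $T$. It has at most $C\delta^{-d}V_n$ points. Put
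$$B_i^\pm=B(\theta_i,\delta\pm4\delta'),\qquad D_i=(\mathcal N\cap B_i^-)\setminus\bigcup_{k<i}B_k^+ .$$
Every point of $\mathcal N$ outside these blocks lies in an annulus $B_i^+\setminus B_i^-$. The $\delta'$-neighbourhoods of the annuli have total volume $O(V_n\delta'/\delta)=o(V_n)$. By (18), these points can be ignored.

The sets $D_i^{\delta'}$ are disjoint subsets of $T^+$. The sets $D_i^{2\lambda^{-6}}$ cover $T$ up to volume $o(V_n)$. Thus (18) gives
$$\sum_i\mathbb P(\max_{D_i}Z>u)\to e^{-x},$$
and the terms tend to zero uniformly. So (17) would hold if the blocks were independent.

By the normal comparison lemma [17, Theorem 4.2.1], the error made in treating them as independent is at most
$$C\sum\rho\,(1-\rho^2)^{-1/2}e^{-u^2/(1+\rho)}.$$
The sum runs over pairs in different blocks. For these, $\rho\le1-c\delta'^2$, by (4) and monotonicity along rays.

Choose $C_2$ such that $|\mathcal N|e^{-u^2/2}\le\lambda^{C_2}$. The pairs with $\rho\le\lambda^{-2C_2-1}$ contribute $O(1/\lambda)$. By Lemma 1(b), each point has at most $\lambda^C$ other partners. Those pairs contribute at most
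$$|\mathcal N|\,\lambda^Ce^{-u^2/2-c\sqrt u}\to0.$$
This proves (17). ∎

## 5 The Case of an Unknown Null Parameter

The statistic for one component against two is
$$\tilde\Lambda_n=\sup_{\alpha,\zeta,\theta'}\sum_i\log\big((1-\alpha)L_\zeta+\alpha L_{\theta'}\big)(X_i)-\sup_\theta\sum_i\log L_\theta(X_i).$$
It does not depend on the choice of base measure. We take the true law as $P$.

**Theorem 3.** *Theorems 1 and 2 hold with $\tilde\Lambda_n$ in place of $\Lambda_n$. In Theorem 2, $V_n$ may be replaced by*
$$\hat V_n=J\{\theta:\mathrm{KL}(P_\theta\|P_{\hat\theta})\le\log n\},$$
*where $\hat\theta$ is the one-component maximum likelihood estimator.*

*Proof.* Put $G=\sqrt nP_nX$. The subtracted term is $|G|^2/2+o_{\mathbb P}(1)$. So $\tilde\Lambda_n\ge\Lambda_n-O_{\mathbb P}(1)$, which is the lower bound of Theorem 1.

**Localisation.** After an EM step and relabelling, we may assume w.h.p. that $K(\theta')\le s_n-1$ and
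$$\alpha\le\tfrac12,\qquad K(\zeta)+\alpha K(\theta')\le C.\tag{19}$$
By Lemma 3(a), we may also assume $\max(|\zeta|,|\theta'|)\ge3\varepsilon_0$.

Let $q=(1-\alpha)L_\zeta+\alpha L_{\theta'}$. We claim that (19) and $\max(|\zeta|,|\theta'|)\ge\varepsilon_0$ imply
$$P|q-1|\ge c(\alpha+|\zeta|).\tag{20}$$
Suppose the ratio of the two sides tends to zero along a sequence. If $\alpha$ does not tend to zero, compactness and linear independence of exponentials force $\zeta,\theta'\to0$ along a subsequence. This is excluded. So $\alpha\to0$, hence $\zeta\to0$, and
$$q-1=\zeta\cdot x+\alpha(L_{\theta'}-1)+o(|\zeta|)\quad\text{in }L^1(P).$$
It follows that $\zeta/\alpha$ is bounded. Along a subsequence, $L_{\theta'}\to1-b\cdot x$ in $L^1(P)$ and almost everywhere, for some vector $b$. This limit is almost everywhere positive, so its logarithm must be affine. Thus $b=0$ and $\theta'\to0$, a contradiction.

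Now round $\alpha$ up to a multiple of $1/n$. Move $\zeta$ and $\theta'$ to a Euclidean $n^{-2}$-net of $\{K\le s_n\}$. By Lemma 1(a), this leaves $n^C$ points, and $\psi$ is $C\log n$-Lipschitz on $\{K\le s_n\}$. W.h.p. $\max|X_i|\le C\log n$. The rounding therefore costs $O(1)$ in log-likelihood and moves $q$ by $O(1/n)$ in $L^1(P)$.

At each net point, $\mathbb P(\sum\log q(X_i)>-C)\le C\exp(-cn(P|q-1|)^2)$. By (20), w.h.p. every remaining point with positive log-likelihood ratio has
$$\alpha+|\zeta|\le C\sqrt{\log n/n}.$$

**Profiling.** Put $e^A=\frac\alpha{1-\alpha}L_{\theta'}/L_\zeta$. Then $q=q_Ae^{\zeta\cdot x-\psi_A(\zeta)}$, where $\psi_A$ is the log-Laplace transform of $q_AP$. By (3) and Lemma 1(a), $A$ belongs to
$$\mathcal A^*=\{A:\ |\theta|\ge2\varepsilon_0,\ K(\theta)\le s_n,\ Pe^A\le n^{-2/5}\}.$$
Conversely, any $A\in\mathcal A^*$ and $|\zeta|\le n^{-3/8}$ define a two-component mixture. Its covariance is $\mathrm{Id}+O(n^{-3/8})$.

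Set $y=\sqrt n\zeta$ and $z_A=\sqrt nP[e^AX]/(1+Pe^A)$. The log-likelihood ratio of $q$ is then, uniformly,
$$\ell(A)+y\cdot(G-z_A)-|y|^2/2+o(1),\tag{21}$$
with a deterministic remainder. Since $|z_A|\le Cn^{1/10}\log n$, the maximiser $y=G-z_A$ is w.h.p. admissible. Therefore
$$\tilde\Lambda_n=\sup_{\mathcal A^*}\tilde\ell+o_{\mathbb P}(1),\qquad \tilde\ell(A)=\ell(A)-z_A\cdot G+|z_A|^2/2 .$$

**Extension of Proposition 1.** Let $A\in\mathcal A^*\cap\mathcal A$. Taking $y=-z_A$ in (21) shows that $\tilde\ell(A)$ is, up to $o(1)$, the log-likelihood ratio of a fixed mixture $\tilde q$. The Hellinger distance $H$ satisfies $H(\tilde q,q_A)\le C|\zeta|$. By (20), $H(\tilde q,1)\ge c|\zeta|$. Hence $H(\tilde q,1)\ge cH(q_A,1)$, and
$$\mathbb Ee^{\tilde\ell}\le2,\qquad \mathbb Ee^{\tilde\ell/2}\le2e^{-cm}.$$

Next use $e^A\le\sqrt{\omega_A}+\omega_A$, (14) and Lemma 1(a). They give
$$\sqrt nP[e^A|h||X|]\le C\sqrt m\,\big(1+\sqrt{m/n}\,\log n\big)\|h\|_A\le C\sqrt m\,\|h\|_A .\tag{22}$$
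By (11), this holds throughout $\mathcal B(A)$. So $z_A$ and its derivatives are $O(\sqrt m)$ there. The Hölder bound of Lemma 4 thus holds for $\tilde\ell$, with $(m+p)^2$ in place of $m+p$. With mesh $c(M+t)^{-4}$, the proof of Proposition 1 applies to $\tilde\ell$ on $\mathcal A^*\cap\mathcal A$.

If $m(A)<1$, then (22) applied to $\bar A$ gives $|z_A|\le C$. So $\tilde\ell\le\ell+O_{\mathbb P}(1)$ there, and Lemma 3(b) applies. This proves the upper bound of Theorem 1.

**Limit law.** Under (R), Step 1 of Section 4 removes the same $A$ as before. Those with $m<1$ are negligible, by Lemma 3(b), Step 1 and (16). On the set given by (13) with $\eta\in T$ and $\gamma\le C\lambda$, which lies in $\mathcal A^*$,
$$|z_A|\le\gamma\,(P\xi)^{1/2}(P[\xi|X|^2])^{1/2}\le C/\lambda .$$
So $\tilde\ell=\ell+o_{\mathbb P}(1)$ there, and Theorem 2 carries over.

Finally,
$$|\mathrm{KL}(P_\theta\|P_{\hat\theta})-K(\theta)|=|\psi(\hat\theta)-\hat\theta\cdot\mu_\theta|\le C|\hat\theta|(1+K(\theta)).$$
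Hence w.h.p. $V(\log n-1)\le\hat V_n\le V(\log n+1)$, and $\hat V_n/V_n\to1$. ∎

## 6 Examples and Algorithm

Everything below holds for both $\Lambda_n$ and $\tilde\Lambda_n$.

*Normal location family.* Here $V(s)=|B^d|(2s)^{d/2}$, where $B^d$ is the unit ball, and $W(s)\asymp s^{(d-1)/2}$. So (R) holds. For $d=1$, $2\beta(V_n)=\log\log n-\log(2\pi^2)$, which recovers the theorem of [19].

*Independent gamma coordinates with shapes $k_i\ge1$.* In the log-scale parameter $y$ of one coordinate, $K=k(e^y-1-y)$, $dJ=\sqrt k\,dy$ and $\sigma\,dJ=|dK|$. Convolution gives $V(s)\sim s^d/(d!\prod\sqrt{k_i})$ and $W(s)=O(s^{d-1})$. Theorem 2 applies, with leading term $d\log\log n$.

*The family generated by the Laplace law.* Here $\psi=-\log(1-\theta^2)$ and $V(s)\sim2\log s$. The factor $\lambda$ in Lemma 5 is needed only when $1<r<2$. In that case (12) confines $\eta$ to a bounded number of balls, since $\sigma\asymp K$ for large $K$. The covering number is therefore $O(\lambda)$, and $\Lambda_n/\log\log\log n\to1$ in probability.

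*Wishart $k\times k$ matrices with $N\ge k+1$ degrees of freedom, $k\ge2$.* Let $a_i$ be the log-eigenvalues of the scale matrix relative to the true one. Then $K=\frac N2\sum(e^{a_i}-1-a_i)$, and $dJ$ is proportional to $\prod_{i<l}\sinh(|a_i-a_l|/2)\,da$.

On $\{K\le s\}$ we have $\sum|a_i|\le2s/N+k$, which bounds $V$ from above. Taking $a_1=-2s/N+O(1)$ with the other $a_i$ bounded gives a matching lower bound. Thus $\log V(s)=(k-1)s/N+O(\log s)$, and
$$\Lambda_n=\frac{k-1}{N-k+1}\log n+O_{\mathbb P}(\log\log n).$$

*The family generated by the uniform law on a ball, $d\ge2$.* By Laplace's method and (5), $e^{-K}\asymp j\asymp|\theta|^{-(d+1)/2}$ for large $|\theta|$. Hence $V(s)\asymp e^{(d-1)s/(d+1)}$ and $\Lambda_n=\frac{d-1}2\log n+O_{\mathbb P}(\log\log n)$.

The Laplace law and the ball are the extreme cases.

**Corollary 1.** *For every log-concave $P$, w.h.p.,*
$$(1-o(1))\log\log\log n\le\tilde\Lambda_n\le\tfrac{d-1}2\log n+C\log\log n .$$
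*In particular, BIC, whose penalty is $\frac{d+1}2\log n$, w.h.p. prefers one component to two, without any restriction on the parameters.*

*Proof.* The lower bound follows from (8). For the upper bound, by (7) and Lemma 2, it suffices to show that $P(I>s)\le Ce^{-2s/(d+1)}$. For $d=1$ this is Chernoff's bound.

Let $d\ge2$. In a convex body, the points which lie in some cap of relative volume at most $\varepsilon$ have relative volume at most $C\varepsilon^{2/(d+1)}$ [2]. By Chernoff's bound, a point with $I>s$ lies in a half-space of mass less than $e^{-s}$. This proves the claim for uniform laws.

In general, let $F_y=\{f>y\}$, and let $I_y$ be the conjugate for the uniform law on $F_y$. Since $f\ge y\mathbf 1_{F_y}$, we have $I\le I_y-\log(y|F_y|)$. Therefore
$$P(I>s)=\int|F_y\cap\{I>s\}|\,dy\le Ce^{-2s/(d+1)}\int_0^{\sup f}|F_y|^{\frac{d-1}{d+1}}\,y^{-\frac2{d+1}}\,dy .$$
The integral is finite by (1). ∎

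Penalties of order $\log\log n$ suffice for the location mixtures with bounded parameters studied in [8]. For unrestricted Wishart mixtures, every penalty of order $o(\log n)$ overfits w.h.p.

By Theorem 3, the following test has asymptotic level $p$ whenever the true law satisfies (R). The guarantee is asymptotic, and convergence is already slow in the normal case [19].

**Algorithm 1: Test of one component against two**

*Input:* the family $(P_\theta)$, the sample, and $p\in(0,1)$.

1. Compute $\hat\theta$ and $\tilde\Lambda_n$.
2. Compute the Fisher–Rao volume $\hat V_n$ of $\{\theta:\mathrm{KL}(P_\theta\|P_{\hat\theta})\le\log n\}$.
3. Reject if $\tilde\Lambda_n>\beta(\hat V_n)-\log(-\log(1-p))$.
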